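# A Dichotomy for Knowledge of Unawareness under Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Rêgo (2009b) gave a logic in which agents can reason about their own lack of awareness, and left open the problem of finding axioms for a computational notion of awareness in it. We settle this problem for every notion given by a complexity class, that is, a class that contains P and is closed under polynomial-time many-one reductions. We drop the assumption that awareness is generated by primitive propositions, and require instead that what each agent is aware of, explicitly knows, and is aware of without knowing all lie in the class. If the class contains a complete consistent extension of Peano arithmetic, the requirement makes no new sentence valid. Otherwise validity is $\Pi^1_1$-hard, so there is no recursive axiomatization. The second case includes polynomial time, polynomial-size circuits, and the decidable and recursively enumerable sets. With two or more agents, the same dichotomy holds in the original structures of Halpern and Rêgo when the requirement is imposed on quantifier-free sentences.

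## 1 INTRODUCTION

When Fagin and Halpern (1988) (FH from now on) introduced awareness into epistemic logic, they offered two quite different readings of it. An agent may be unaware of $\varphi$ because he lacks the concepts that occur in $\varphi$, or because he cannot carry out the computation needed to settle $\varphi$. The first reading has been studied in depth, particularly in economics (Modica and Rustichini 1999; Heifetz, Meier, and Schipper 2006). The second is the one needed for a chess player, a theorem prover, or a cryptographic adversary.

On either reading, an agent may well know that there are things of which he is unaware. To express this, Halpern and Rêgo (2009a) added quantification over formulas to the FH logic. In a second paper (Halpern and Rêgo 2009b; HR from now on) they let the language vary from world to world, so that an agent can also be unsure whether he is aware of everything. HR work throughout with the first reading: awareness is *generated by primitive propositions*. They observe that this assumption does not suit the second reading, and ask for axioms that characterize computational awareness in their framework.

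Without quantifiers, computation causes no trouble. The logic of *algorithmic knowledge* (Halpern, Moses, and Vardi 1994) has simple complete axiomatizations (Halpern and Pucella 2011). So does its deductive variant (Pucella 2006), which builds on the work of Konolige (1986). A quantifier-free sentence mentions only finitely many of an agent's answers, and any finite table is easy to compute. A quantified sentence constrains all of his answers at once.

HR do not fix a model of computation, and we try to assume as little as possible about it. We take an arbitrary class $\mathsf F$ that contains P and is closed under polynomial-time many-one reductions, and require each agent's answers at each world to lie in $\mathsf F$. Our main result is that there are only two possibilities.

- If $\mathsf F$ contains a complete consistent extension of Peano arithmetic, then the requirement has no effect on the logic.
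- Otherwise, validity is $\Pi^1_1$-hard.

This holds for any number of agents and any combination of reflexivity, transitivity, and the Euclidean property. Thus no complexity class gives a logic that is both recursively axiomatizable and different from the logic of unrestricted awareness. Every class that omits some decidable set falls under the second case, as do the decidable and the recursively enumerable (r.e.) sets.

We also consider three ways in which one might hope to recover an axiomatization. The first is to put more conditions on awareness. With two agents and a bound on quantifier-free sentences, the dichotomy holds under any r.e. set of axioms compatible with full awareness (in the sense of Definition 2.1), and in particular in HR's own structures. The second is to use a fixed time limit, which makes awareness sets finite. The resulting logic is still not r.e. The third is to limit quantification. With two agents, implicit knowledge in the language, and any class between P and the r.e. sets, a single quantifier is enough to destroy axiomatizability.

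The arguments draw on classical ideas. Trakhtenbrot (1950) showed that first-order validity in finite models is not r.e., and Vaught (1960) that validity in computable models is not arithmetical. Tennenbaum (1959) showed that nonstandard models of arithmetic are not computable. Using this fact to force an interpretation of arithmetic to be standard is a familiar device; see Visser (2006), who follows Plisko. Our positive result rests on a theorem of Scott (1962), and the one-quantifier result adapts the tilings of Hanf (1974). The setting here differs in that we restrict only the agents, one world at a time, while the facts of the world remain arbitrary. The main work is to code arithmetic, together with an arbitrary set of numbers, in structures whose agents need only polynomial time, even when they are aware of every quantifier-free sentence.

Section 2 reviews the HR model, and Section 3 adds computational bounds. Section 4 states the main results, and Section 5 discusses what they say about knowledge of unawareness. The proofs are in the appendix.

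## 2 EXTENDED AWARENESS STRUCTURES

Fix agents $1,\dots,n$, primitive propositions $\Phi=\{p_0,p_1,\dots\}$, and countably many variables. Formulas are built from primitive propositions and variables using $\neg$, $\wedge$, $\forall x$, and the operators $K_i$ (implicit knowledge), $A_i$ (awareness), and $X_i$ (explicit knowledge). The other connectives and $\exists$ are abbreviations. A *sentence* is a formula with no free variables, and $\mathrm{QF}$ is the set of quantifier-free sentences. HR also consider the language without the operators $K_i$, in which case they are omitted from $\mathrm{QF}$ too. Unless we say otherwise, our results hold for both languages.

An *extended awareness structure*, or just *structure*, is a tuple
$$M=(S,\mathcal L,\pi,\mathcal K_1,\dots,\mathcal K_n,\mathcal A_1,\dots,\mathcal A_n).$$
Here $S$ is a set of worlds, $\mathcal L(s)$ is a nonempty subset of $\Phi$, $\pi$ assigns truth values to primitive propositions at worlds, and $\mathcal K_i(s)\subseteq S$. A sentence is *defined* at $s$ if its primitive propositions lie in $\mathcal L(s)$. The set $\mathcal A_i(s)$ consists of sentences defined at $s$.

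A sentence that is not defined at $s$ is not true at $s$. For sentences defined at $s$, primitive propositions are interpreted by $\pi$, the connectives are classical, and

- $(M,s)\models K_i\varphi$ iff $(M,t)\models\varphi$ for all $t\in\mathcal K_i(s)$;
- $(M,s)\models A_i\varphi$ iff $\varphi\in\mathcal A_i(s)$;
- $(M,s)\models X_i\varphi$ iff both of these conditions hold;
- $(M,s)\models\forall x\varphi$ iff $(M,s)\models\varphi[x/\psi]$ for all $\psi\in\mathrm{QF}$ defined at $s$.

A sentence is *valid* in a class $\mathcal N$ if it is true at every world of every structure in $\mathcal N$ at which it is defined. Let $\mathrm{Val}(\mathcal N)$ be the set of valid sentences. If $\mathcal N$ has a sound and complete recursive axiomatization, then $\mathrm{Val}(\mathcal N)$ is r.e.

We use five conditions on structures. The conditions $r$, $t$, and $e$ say that each $\mathcal K_i$ is reflexive, transitive, and Euclidean, respectively. The condition $ka$ (agents know what they are aware of) says that $\mathcal A_i(t)=\mathcal A_i(s)$ whenever $t\in\mathcal K_i(s)$. The condition $cl$ (constant language) says that $\mathcal L(s)=\Phi$ for all $s$.

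For $C\subseteq\{r,t,e\}$, let $\mathcal G_n^C$ be the class of structures satisfying $ka$ and the conditions in $C$. HR study the subclass $\mathcal N_n^C$ in which awareness is generated by primitive propositions ($agpp$): a sentence is in $\mathcal A_i(s)$ iff all its primitive propositions are. The next definition covers these classes and many others.

**Definition 2.1:** A class is *definable* if it consists of all structures that satisfy a given subset of $\{r,t,e,ka,cl\}$ and make every sentence in $\Gamma$ true at every world, where $\Gamma$ is a given r.e. set of sentences with no primitive propositions. It *admits full awareness* if it contains every structure satisfying $r$, $t$, $e$, and $cl$ in which each $\mathcal A_i(s)$ is the set of all sentences. ∎

For example, $agpp$ is defined by the sentences
$$\forall x_1\dots\forall x_k\,(A_i\varphi\Leftrightarrow A_ix_1\wedge\dots\wedge A_ix_k),$$
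where $\varphi$ has no primitive propositions and its free variables are exactly $x_1,\dots,x_k$. (For $k=0$ the sentence is $A_i\varphi$.) So both $\mathcal G_n^C$ and $\mathcal N_n^C$ are definable and admit full awareness. The same is true of the classes in which awareness is closed under subformulas, under Boolean operations, or under the modal operators.

## 3 THE COMPUTATIONAL MODEL

Suppose that at world $s$ agent $i$ has a procedure that, given $\varphi$, tries to determine whether he knows $\varphi$. It may say "yes", say "no", or give no answer, but it is never wrong. This is a sound knowledge algorithm in the sense of Halpern, Moses, and Vardi (1994). On the computational reading, the agent is aware of the sentences on which the procedure gives an answer. It says "yes" on
$$E_i(s)=\{\varphi:(M,s)\models X_i\varphi\}$$
and "no" on $\mathcal A_i(s)-E_i(s)$.

We code formulas as strings over $\{1,2\}$ in a standard way, with subscripts in binary. We identify strings with natural numbers: the empty string is $0$, and appending the digit $d$ to $k$ gives $2k+d$.

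**Definition 3.1:** Let $\mathsf F$ be a family of sets of strings. A structure is *$\mathsf F$-bounded* if, for all $i$ and $s$, the sets $\mathcal A_i(s)$, $E_i(s)$, and $\mathcal A_i(s)-E_i(s)$ are in $\mathsf F$. It is *weakly $\mathsf F$-bounded* if the intersections of these sets with $\mathrm{QF}$ are in $\mathsf F$. We write $\mathcal N[\mathsf F]$ and $\mathcal N^w[\mathsf F]$ for the corresponding subclasses of $\mathcal N$. ∎

The weak notion bounds just the sentences over which the quantifiers range. It is the more useful one under $agpp$, since an agent with a reflexive possibility relation then explicitly knows exactly which quantified Boolean formulas are true.

From now on, *reducible* means polynomial-time many-one reducible. A *complexity class* is a family that contains P and contains every set reducible to one of its members. We do not assume that it is countable or that its members are decidable. A *completion* is the set of sentences in a complete consistent extension of Peano arithmetic (PA).

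Our results depend on whether $\mathsf F$ contains a completion, so we first record when it does. Say that a set $B$ can be *guessed with $h$ mind changes* if there is a total computable $g$ such that, for each string $k$ of length $\ell$, the sequence $g(k,0),g(k,1),\dots$ converges to the truth value of "$k\in B$" and changes at most $h(\ell)$ times. The following proposition uses only standard recursion theory.

**Proposition 3.2:**

*(a) Every decidable set is reducible to every completion.*

*(b) If $q$ is a polynomial, then no completion can be guessed with $2^{q(\ell)}$ mind changes. In particular, no completion is r.e., or even decidable in polynomial time with an oracle for the halting problem.*

*(c) Some completion is decidable in exponential time with an oracle for the halting problem.*

## 4 AXIOMATIZABILITY

We can now state the main result. We call $\mathsf F$ a $\Sigma^1_1$ class if it is defined by a $\Sigma^1_1$ formula without parameters, as all the usual complexity classes are.

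**Theorem 4.1:** *Let $n\ge1$, let $C\subseteq\{r,t,e\}$, and let $\mathsf F$ be a complexity class.*

*(a) If $\mathsf F$ contains a completion, then $\mathrm{Val}(\mathcal G_n^C[\mathsf F])=\mathrm{Val}(\mathcal G_n^C)$, and this set is r.e.*

*(b) If $\mathsf F$ contains no completion, then $\mathrm{Val}(\mathcal G_n^C[\mathsf F])$ is $\Pi^1_1$-hard. If in addition $\mathsf F$ is $\Sigma^1_1$, then it is $\Pi^1_1$-complete.*

By Proposition 3.2, validity is $\Pi^1_1$-complete when $\mathsf F$ is P, NP, BPP, PSPACE, EXPTIME, P/poly, the decidable sets, or the r.e. sets. It is still $\Pi^1_1$-complete for polynomial-time agents who may consult the halting problem. If these agents are given exponential time, we are in case (a).

The idea behind (b) is as follows. We write a sentence saying that certain formulas behave like numbers, and that below each number there is a set that does not yet fail to be a completion. If all the numbers are standard, this asks only for finite sets, which a polynomial-time agent can handle. If there is a nonstandard number, then a completion can be read off the agent's explicit knowledge. So the computational bound forces the numbers to be standard.

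With one agent, we code arithmetic in the awareness set. One might suspect that the result depends on allowing such contrived sets. With two agents it does not: the coding can be done in structures where everyone is aware of everything.

**Theorem 4.2:** *Let $n\ge2$, let $\mathcal N$ be a definable class that admits full awareness, and let $\mathsf F$ be a complexity class.*

*(a) If $\mathsf F$ contains a completion, then $\mathrm{Val}(\mathcal N[\mathsf F])=\mathrm{Val}(\mathcal N^w[\mathsf F])=\mathrm{Val}(\mathcal N)$, and this set is r.e.*

*(b) If $\mathsf F$ contains no completion, then $\mathrm{Val}(\mathcal N^w[\mathsf F])$ is $\Pi^1_1$-hard. If in addition $\mathsf F$ is $\Sigma^1_1$, then it is $\Pi^1_1$-complete.*

*(c) If $\mathsf F$ contains PSPACE but no completion, then $\mathrm{Val}(\mathcal N[\mathsf F])$ is not r.e.*

In particular, Theorem 4.2 applies to each of HR's classes $\mathcal N_n^C$ with $n\ge2$.

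FH also suggest reading $A_i\varphi$ as saying that $i$ can settle $\varphi$ within a fixed time. If the agent must read $\varphi$ in that time, his awareness set is finite. The finite sets do not form a complexity class, but the next result covers them. It needs no closure assumption.

**Theorem 4.3:** *Let $n\ge1$ and $C\subseteq\{r,t,e\}$. If $\mathsf F$ is any family of r.e. sets that contains all finite sets, then $\mathrm{Val}(\mathcal G_n^C[\mathsf F])$ is not r.e.*

Finally, we ask how much quantification is needed. A sentence $\varphi\in\mathrm{QF}$ remains true if every awareness set is intersected with the set of subformulas of $\varphi$, and this operation preserves $ka$. So if $\mathsf F$ contains the finite sets, the same quantifier-free sentences are valid in $\mathcal G_n^C[\mathsf F]$ and $\mathcal G_n^C$. With one quantifier the situation changes.

**Theorem 4.4:** *Let $n\ge2$ and $C\subseteq\{r,t,e\}$, suppose that the language includes the operators $K_i$, and let $\mathsf F$ be a family of r.e. sets that contains P. The set of sentences $\exists x\,\theta$, with $\theta$ quantifier-free, that are valid in $\mathcal G_n^C[\mathsf F]$ is not r.e. The same holds for $\mathcal N^w[\mathsf F]$ whenever $\mathcal N$ admits full awareness.*

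## 5 DISCUSSION

The failure of axiomatizability comes from how much the language can say about computation. In fact, the valid sentences determine the complexity class.

**Proposition 5.1:** *Let $n\ge1$ and $C\subseteq\{r,t,e\}$. If $\mathsf F$ and $\mathsf F'$ are complexity classes of r.e. sets, then $\mathrm{Val}(\mathcal G_n^C[\mathsf F])\subseteq\mathrm{Val}(\mathcal G_n^C[\mathsf F'])$ iff $\mathsf F'\subseteq\mathsf F$.*

For example, the logics of P-bounded and NP-bounded agents coincide iff $\mathrm P=\mathrm{NP}$.

The purpose of the HR model was to let an agent be uncertain whether he is aware of everything. For a computational agent, this uncertainty can be removed by information that does not mention awareness.

**Proposition 5.2:** *Let $n\ge2$, and suppose that the language includes the operators $K_i$. There is a sentence $\gamma$, with one quantifier and no occurrence of any $A_i$ or $X_i$, such that $\gamma\wedge\forall xA_1x$ is satisfiable in $\mathcal N_n^{r,t,e}$, but $\gamma\Rightarrow\exists x\neg A_1x$ is valid in the structures in which each $E_1(s)\cap\mathrm{QF}$ is r.e.*

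In these structures $K_1\gamma\Rightarrow K_1\exists x\neg A_1x$ is therefore valid too. An agent who knows $\gamma$ knows that he is unaware of something.

It is instructive to compare the threshold with first-order logic. Putnam (1965) showed that every satisfiable relational sentence without equality has a model whose relations are Boolean combinations of r.e. sets. That class falls under Theorem 4.1(b). The difference is that here the quantifiers range over formulas, on which the syntactic operations are fixed and efficiently computable.

We conclude with the limits of these results. They concern recursive axiomatizations, and do not exclude infinitary ones. They concern classes of procedures, and do not exclude axiomatizing one particular procedure. Finally, Theorem 4.2 assumes two agents, and we have not classified the case of a single agent whose awareness is generated by primitive propositions.

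## A PROOFS

We first prove the positive results. We then give a general method for lower bounds, and apply it to two constructions. Theorem 4.4 needs a separate argument, which comes last.

### A.1 COMPLETIONS

For a completion $T$, let $\mathrm{Rep}(T)$ be the family of sets $\{k:\rho(\bar k)\in T\}$, where $\rho$ is an arithmetic formula and $\bar k$ is a numeral for $k$. We use the following theorem.

**Theorem A.1** (Scott 1962)**:** *$\mathrm{Rep}(T)$ contains the decidable sets and is closed downward under Turing reducibility. Every infinite binary tree in $\mathrm{Rep}(T)$ has an infinite path in $\mathrm{Rep}(T)$.*

We can use binary numerals, built from $0,1,+,\times$, since PA proves them equal to the unary ones. Hence every set in $\mathrm{Rep}(T)$ is reducible to $T$.

**Proof of Proposition 3.2:** Part (a) follows from the preceding remarks.

For (b), suppose that $g$ guesses a completion $T$ with $2^{q(\ell)}$ mind changes. For a machine $\kappa$ that enumerates strings and for $1\le j\le k$, let $\theta(\kappa,k,j)$ be the arithmetic sentence saying:

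> the least string of length $k$ that is not among the first $2^k-1$ distinct strings of length $k$ enumerated by $\kappa$ has $2$ as its $j$th digit.

For fixed $\kappa$ this sentence has length $O(\log k)$. Let $\tau(\kappa,k)$ be the string of length $k$ whose $j$th digit is $2$ iff $\theta(\kappa,k,j)\in T$. In a model of $T$, the least string in question exists and equals $\tau(\kappa,k)$. True $\Sigma_1$ sentences hold in that model, so $\tau(\kappa,k)$ really is not among the first $2^k-1$ strings of length $k$ enumerated by $\kappa$.

By the recursion theorem, choose $\kappa$ so that it enumerates exactly the successive guesses that $g$ makes at the strings $\tau(\kappa,k)$, for all $k$. It enumerates $\tau(\kappa,k)$, since the guesses converge. But it enumerates at most $1+k2^{q(O(\log k))}$ strings of length $k$, which is less than $2^k$ for large $k$. This is a contradiction.

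A polynomial-time machine with a halting oracle can be approximated by running it, with its time bound, on the oracle "halts within $t$ steps". As $t$ grows, the sequence of oracle answers can only increase lexicographically. So the output changes at most $2^{q(\ell)}$ times for some polynomial $q$. This gives the second claim in (b).

For (c), go through the arithmetic sentences in order of their codes, and keep each one that is consistent with PA and those already kept. The result is a completion. Deciding whether $k$ is kept takes at most $k+1$ consistency queries, each of length polynomial in $k$. ∎

### A.2 BOUNDED STRUCTURES FROM A COMPLETION

**Proposition A.2:** *Let $\mathcal N$ be definable. Then $\mathrm{Val}(\mathcal N)$ is r.e. If $T$ is a completion, every sentence satisfiable in $\mathcal N$ is satisfiable in a structure in $\mathcal N$ that is both $\mathrm{Rep}(T)$-bounded and weakly $\mathrm{Rep}(T)$-bounded.*

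**Proof:** We translate into first-order logic with one sort for worlds and one for formulas. The formula sort has a function symbol for each connective and modal operator. We treat both primitive propositions and variables as first-order variables of this sort, so that each quantifier-free formula is a term.

Awareness of quantified sentences needs some care. Call an occurrence of a subformula in $\varphi$ a *parameter* if it is quantifier-free and none of its variable occurrences is bound in $\varphi$. Replacing the maximal parameters $\theta_1,\dots,\theta_k$ by blanks gives the *skeleton* of $\varphi$. Substituting sentences in $\mathrm{QF}$ for primitive propositions or free variables leaves the skeleton unchanged, and just performs the substitution in each $\theta_j$.

The predicates are $R_i(s,t)$, $\mathit{Def}(s,a)$, $\mathit{Tr}(s,a)$, and $\mathit{Aw}_{i,\tau}(s,a_1,\dots,a_k)$ for each skeleton $\tau$ with $k$ blanks. Let $D(s,\varphi)$ be the conjunction of $\mathit{Def}(s,u)$ over the primitive propositions and free variables $u$ of $\varphi$. Define
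$$
\begin{aligned}
u^s&=\mathit{Tr}(s,u)\quad\text{for a primitive proposition or variable }u,\\
(\neg\varphi)^s&=D(s,\varphi)\wedge\neg\varphi^s,\\
(\varphi\wedge\psi)^s&=\varphi^s\wedge\psi^s,\\
(K_i\varphi)^s&=D(s,\varphi)\wedge\forall t\,(R_i(s,t)\Rightarrow\varphi^t),\\
(A_i\varphi)^s&=\mathit{Aw}_{i,\tau}(s,\theta_1,\dots,\theta_k),\\
(X_i\varphi)^s&=(K_i\varphi)^s\wedge(A_i\varphi)^s,\\
(\forall x\varphi)^s&=D(s,\forall x\varphi)\wedge\forall x\,(\mathit{Def}(s,x)\Rightarrow\varphi^s),
\end{aligned}
$$
where $\tau$ and $\theta_1,\dots,\theta_k$ are the skeleton and maximal parameters of $\varphi$. Let $\mathit{Th}$ be the r.e. theory consisting of the universal closures of the following formulas:

1. $\exists a\,\mathit{Def}(s,a)$, and $\mathit{Def}(s,\theta)\Leftrightarrow D(s,\theta)$ for each quantifier-free $\theta$;
2. $\mathit{Tr}(s,a)\Rightarrow\mathit{Def}(s,a)$ and $\mathit{Aw}_{i,\tau}(s,\bar a)\Rightarrow\bigwedge_j\mathit{Def}(s,a_j)$;
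3. $\mathit{Tr}(s,\theta)\Leftrightarrow\theta^s$ for each quantifier-free $\theta$;
4. $\gamma^s$ for each $\gamma$ in the set $\Gamma$ defining $\mathcal N$;
5. those of $r,t,e,ka,cl$ that $\mathcal N$ requires.

In item 5, $ka$ is expressed by the formulas $R_i(s,t)\Rightarrow(\mathit{Aw}_{i,\tau}(s,\bar a)\Leftrightarrow\mathit{Aw}_{i,\tau}(t,\bar a))$, and $cl$ by $\mathit{Def}(s,a)$.

Each $M\in\mathcal N$ gives a first-order structure with sorts $S$ and $\mathrm{QF}$. The function symbols are the syntactic operations, $R_i$ is $\mathcal K_i$, and $\mathit{Def}$ and $\mathit{Tr}$ are definedness and truth. We let $\mathit{Aw}_{i,\tau}(s,\bar\psi)$ hold iff filling the blanks of $\tau$ with $\bar\psi$ gives a member of $\mathcal A_i(s)$. By induction on $\varphi$, the formula $\varphi^s$ holds under an assignment iff the corresponding substitution instance of $\varphi$ is true at $s$. So this structure is a model of $\mathit{Th}$.

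Conversely, let $\mathfrak B\models\mathit{Th}$, and let $\varepsilon$ map $\Phi$ onto the formula sort of $\mathfrak B$. Extend $\varepsilon$ to $\mathrm{QF}$ by evaluating terms. Define $M$ on the worlds of $\mathfrak B$ by letting $\mathcal K_i=R_i$, letting $p\in\mathcal L(s)$ iff $\mathit{Def}(s,\varepsilon(p))$, letting $p$ be true at $s$ iff $\mathit{Tr}(s,\varepsilon(p))$, and taking
$$\mathcal A_i(s)=\{\varphi:\varphi\text{ is a sentence and }\mathfrak B\models(A_i\varphi)^s[\varepsilon]\}.$$
By items 1 and 2, $M$ is a structure, and $\psi\in\mathrm{QF}$ is defined at $s$ iff $\mathit{Def}(s,\varepsilon(\psi))$. By induction on $\psi\in\mathrm{QF}$, we have $(M,s)\models\psi$ iff $\mathfrak B\models\psi^s[\varepsilon]$. By item 3, this is equivalent to $\mathit{Tr}(s,\varepsilon(\psi))$.

We claim that, for every formula $\varphi$ and every substitution $\lambda$ of sentences in $\mathrm{QF}$ for its free variables,
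$$(M,s)\models\varphi[\lambda]\quad\text{iff}\quad\mathfrak B\models\varphi^s[\varepsilon,\varepsilon\circ\lambda].\tag{1}$$
We use induction on $\varphi$. The atomic cases were just proved. The case of $A_i$ holds because substitution preserves skeletons. The case of $\forall$ holds because $\varepsilon$ maps the sentences in $\mathrm{QF}$ defined at $s$ onto $\{a:\mathit{Def}(s,a)\}$. The other cases follow directly from the truth clauses. By (1) and items 4 and 5, $M\in\mathcal N$.

It follows, using the Löwenheim–Skolem theorem, that a sentence $\varphi$ with primitive propositions $\bar p$ is satisfiable in $\mathcal N$ iff $\mathit{Th}\cup\{\exists s\exists\bar p\,\varphi^s\}$ is consistent. A sentence is valid iff its negation is unsatisfiable, so $\mathrm{Val}(\mathcal N)$ is r.e.

Now suppose that $\varphi$ is satisfiable. Add Henkin constants and witnessing axioms to this theory. The result is consistent and r.e., so its complete consistent extensions are the paths of an infinite decidable binary tree. By Theorem A.1, one of them, $\Delta$, is in $\mathrm{Rep}(T)$. Let $\mathfrak B$ be the Henkin model of $\Delta$. Obtain $\varepsilon$ from a computable map of $\Phi$ onto the constants of the formula sort that sends $\bar p$ to witnesses for $\exists s\exists\bar p\,\varphi^s$.

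By (1), $\varphi$ is true at a world of the resulting structure. Every world is named by a constant, so (1) also shows that the set of sentences true at any given world is computable from $\Delta$. All the sets in Definition 3.1 are therefore computable from $\Delta$, and so lie in $\mathrm{Rep}(T)$. ∎

A complexity class that contains $T$ includes $\mathrm{Rep}(T)$. So Proposition A.2 proves Theorems 4.1(a) and 4.2(a). The next lemma gives the upper bounds in the two parts (b).

**Lemma A.3:** *If $\mathcal N$ is definable and $\mathsf F$ is $\Sigma^1_1$, then $\mathrm{Val}(\mathcal N[\mathsf F])$ and $\mathrm{Val}(\mathcal N^w[\mathsf F])$ are $\Pi^1_1$.*

**Proof:** Given $M$ and $s$, choose a countable set $S'\ni s$ with the following closure property: if $t\in S'$ and a sentence $\varphi$ is not true throughout $\mathcal K_i(t)$, then $S'$ contains a world of $\mathcal K_i(t)$ where $\varphi$ is not true. By induction on the number of quantifiers and then on length, restricting $M$ to $S'$ preserves the truth of all sentences. The restriction therefore preserves membership in $\mathcal N$ and both kinds of boundedness.

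So a sentence is satisfiable iff there exist a structure on a subset of $\mathbb N$ and a truth relation for it such that the structure is in $\mathcal N$, the sentence is true somewhere, and countably many specified sets are in $\mathsf F$. This is a $\Sigma^1_1$ condition. ∎

### A.3 INTERPRETING ARITHMETIC

We view $\mathbb N$ as a relational structure with $\le$ and the graphs $\mathit{Add}$ and $\mathit{Mul}$ of addition and multiplication. Let $\mathbb N_m$ be its restriction to $\{0,\dots,m\}$. Let $\Theta$ be the first-order sentence saying that $\le$ is a linear order with least element $0$, that every nonmaximal element has an immediate successor, and that, whenever $y'$ is the successor of $y$,
$$
\begin{aligned}
\mathit{Add}(x,y',z')&\Leftrightarrow\exists z\,(\mathit{Add}(x,y,z)\wedge z'\text{ is the successor of }z),\\
\mathit{Mul}(x,y',z')&\Leftrightarrow\exists z\,(\mathit{Mul}(x,y,z)\wedge\mathit{Add}(z,x,z')),
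\end{aligned}
$$
together with $\mathit{Add}(x,0,z)\Leftrightarrow z=x$ and $\mathit{Mul}(x,0,z)\Leftrightarrow z=0$.

The sentence $\Theta$ holds in $\mathbb N$ and in each $\mathbb N_m$. In any model of $\Theta$, induction on $y$ shows that $\mathit{Add}$ and $\mathit{Mul}$ are correct on elements $x,y$ with finitely many predecessors. So every model is isomorphic to some $\mathbb N_m$, is isomorphic to $\mathbb N$, or has $\mathbb N$ as a proper initial segment. In the last case we call the model, and its remaining elements, *nonstandard*.

Every $\Sigma^0_1$ condition on a set $Z$ can be effectively written in this relational language using literals, $\wedge$, $\vee$, $\exists$, and bounded universal quantifiers. Such a sentence holds in $(\mathbb N,Z)$ iff it holds in some $(\mathbb N_m,Z)$. Not being a completion is a $\Sigma^0_1$ condition, as is halting. We can thus fix sentences $\beta$ and $\eta_\kappa$, the latter computable from the Turing machine $\kappa$, such that
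$$Z\text{ is a completion iff }(\mathbb N_m,Z)\not\models\beta\text{ for all }m,\tag{2}$$
$$\kappa\text{ halts iff }\mathbb N_m\models\eta_\kappa\text{ for some }m.\tag{3}$$

**Definition A.4:** A *scheme* consists of formulas $\mathrm{Num}(x)$, $\mathrm{Le}(x,y)$, $\mathrm{Add}(x,y,z)$, $\mathrm{Mul}(x,y,z)$, and $\mathrm{In}(x)$ of the awareness language, with exactly the free variables shown, together with a sentence $\nu\in\mathrm{QF}$ and quantifier-free formulas $\sigma_1(x,\bar c)$, $\sigma_2(x,\bar c)$, and $\mu(x,\bar c)$. Here $\bar c$ is a tuple of variables, and $x$ occurs exactly once in each of $\sigma_1$ and $\sigma_2$. ∎

Write $x\approx y$ for $\mathrm{Le}(x,y)\wedge\mathrm{Le}(y,x)$, and $\mathrm{Mem}(x,\bar c)$ for $X_1\mu(x,\bar c)$. At a world $s$ where the primitive propositions of the scheme are defined, a *number* is a sentence $\psi\in\mathrm{QF}$ such that $\mathrm{Num}(\psi)$ is true.

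Let $\alpha$ be an arithmetic formula, possibly with an extra unary predicate $Q$. We obtain $\alpha^\circ$ by restricting the quantifiers to numbers and replacing $=,\le,\mathit{Add},\mathit{Mul},Q$ by $\approx,\mathrm{Le},\mathrm{Add},\mathrm{Mul},\mathrm{In}$. Since awareness is syntactic, we never rename bound variables inside the formulas of a scheme; we choose the other variables so as to avoid capture. Let $\mathrm{Base}$ be the sentence saying the following.

**B1.** The relation $\approx$ is an equivalence relation on numbers and a congruence for $\mathrm{Le},\mathrm{Add},\mathrm{Mul},\mathrm{In}$. Moreover, $\Theta^\circ$ holds, and $\nu$ is a least number.

**B2.** For every number $y$ there exist $\bar c$ such that

1. for $d=1,2$ and all numbers $x,x'$ with $x'=2x+d$ and $x'\le y$, $\sigma_d(x,\bar c)$ is a number and $\sigma_d(x,\bar c)\approx x'$;
2. for all numbers $x\approx x'$, $\mathrm{Mem}(x,\bar c)\Leftrightarrow\mathrm{Mem}(x',\bar c)$;
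3. for every number $m\le y$, $\beta^\circ$ is false when its quantifiers are restricted to numbers $\le m$ and $Z(x)$ is read as $\mathrm{Mem}(x,\bar c)$.

The connectives and quantifiers behave classically on sentences defined at $s$. So if B1 is true at $s$, in any structure at all, then the numbers modulo $\approx$ form a model $\mathfrak A(M,s)$ of $\Theta$, and $\mathfrak A(M,s)\models\alpha$ iff $(M,s)\models\alpha^\circ$ for each sentence $\alpha$.

**Lemma A.5:** *If $(M,s)\models\mathrm{Base}$ and $\mathfrak A(M,s)$ is nonstandard, then some completion is reducible to both $E_1(s)$ and $E_1(s)\cap\mathrm{QF}$.*

**Proof:** Choose a nonstandard $y$, and sentences $\bar c$ as in B2. Define
$$\nu_0=\nu,\qquad\nu_{2k+d}=\sigma_d(\nu_k,\bar c).$$
By B2(1) and induction, $\nu_k$ is a number that represents $k$. Let $T=\{k:(M,s)\models\mathrm{Mem}(\nu_k,\bar c)\}$. By B2(2) and B2(3), $\beta$ fails in $(\mathbb N_m,T)$ for every $m$. So $T$ is a completion by (2).

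We have $k\in T$ iff $\mu(\nu_k,\bar c)\in E_1(s)$, and this sentence is in $\mathrm{QF}$. Since $\bar c$ is fixed and $x$ occurs once in $\sigma_d$, each digit of $k$ adds a bounded amount to the length of $\nu_k$. So the reduction takes polynomial time. ∎

Let $I$ be $\mathbb N$ or some $\mathbb N_m$, and let $Q\subseteq I$. Say that $(M,s)$ *realizes* $(I,Q)$ if

- B1 is true at $s$ and $\mathfrak A(M,s)\cong(I,Q)$; and
- for each $y\in I$ and $Z\subseteq\{0,\dots,y\}$, there are sentences $\bar c$ satisfying B2(1) and B2(2) such that $\mathrm{Mem}(\cdot,\bar c)$ picks out $Z$ among the numbers $\le y$.

In that case $\mathrm{Base}$ is true at $s$, since we can take $Z$ to be the part of a completion up to $y$. A *branch* is the set of finite prefixes of an infinite sequence over $\{1,2\}$, viewed as a set of numbers.

**Lemma A.6:** *Fix a scheme and a family $\mathsf F$ such that no completion is reducible to a member of $\mathsf F$. Let $\mathcal N$ be a class of structures, each of which is $\mathsf F$-bounded or weakly $\mathsf F$-bounded.*

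*(a) If $(\mathbb N,Q)$ is realized in $\mathcal N$ for every branch $Q$, then $\mathrm{Val}(\mathcal N)$ is $\Pi^1_1$-hard.*

*(b) If $(\mathbb N_m,\emptyset)$ is realized in $\mathcal N$ for every $m$, then $\mathrm{Val}(\mathcal N)$ is not r.e.*

**Proof:** By Lemma A.5, wherever $\mathrm{Base}$ is true in $\mathcal N$, the numbers form $\mathbb N$ or some $\mathbb N_m$. Let $\mathit{Inf}$ say that there is no largest element.

For (a), let $\mathit{Br}$ say that $Q$ is a branch: $0\in Q$, exactly one of $2k+1$ and $2k+2$ is in $Q$ if $k\in Q$, and neither is if $k\notin Q$. Then
$$\mathrm{Base}\wedge(\mathit{Inf}\wedge\mathit{Br})^\circ\Rightarrow\alpha^\circ$$
is valid in $\mathcal N$ iff $(\mathbb N,Q)\models\alpha$ for all branches $Q$. Truth of an arithmetic sentence in $(\mathbb N,Z)$ for all sets $Z$ is $\Pi^1_1$-complete (Rogers 1967). This problem reduces to the one for branches, by replacing $Z(k)$ with "$Q$ contains a string of length $k+1$ that ends in $2$".

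For (b), it follows from (3) that $\neg(\mathrm{Base}\wedge(\neg\mathit{Inf}\wedge\eta_\kappa)^\circ)$ is valid in $\mathcal N$ iff $\kappa$ does not halt. ∎

### A.4 ONE AGENT

**Proof of Theorem 4.1(b):** Take $\nu=p_0$, $\sigma_1(x)=\neg x$, and $\sigma_2(x)=x\wedge p_0$. Define $\nu_k$ as in Lemma A.5; it now depends on no parameters. The map $k\mapsto\nu_k$ is injective, and it and its inverse are computable in polynomial time. Consider the following relations on sentences:
$$
\begin{aligned}
R_1&=\{\nu_k:k\in\mathbb N\}, & R_2&=\{(\nu_k,\nu_l):k\le l\},\\
R_3&=\{(\nu_k,\nu_l,\nu_{k+l}):k,l\in\mathbb N\}, & R_4&=\{(\nu_k,\nu_l,\nu_{kl}):k,l\in\mathbb N\},\\
R_5&=\{(\nu_k,\nu_l):\lfloor l/2^k\rfloor\text{ is odd}\}, & R_6&=\{(\nu_k,p_k):k\in\mathbb N\}.
\end{aligned}
$$
If $R_j$ has arity $a$, write $\langle j;x_1,\dots,x_a\rangle$ for $p_j\wedge(x_1\wedge(\dots\wedge x_a))$. Let
$$\mathit{Facts}=\{\langle j;\bar\psi\rangle:1\le j\le6,\ \bar\psi\in R_j\}.$$
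A sentence $\langle j;\bar\psi\rangle$ determines $j$ and $\bar\psi$, and $\mathit{Facts}$ is in P.

Let $\mathrm{Rel}_j(\bar x)=X_1A_1\langle j;\bar x\rangle$. Complete the scheme by taking $\mathrm{Num},\mathrm{Le},\mathrm{Add},\mathrm{Mul}$ to be $\mathrm{Rel}_1,\dots,\mathrm{Rel}_4$, and
$$\mu(x,c)=A_1\langle5;x,c\rangle,\qquad\mathrm{In}(x)=\exists z\,(\mathrm{Rel}_6(x,z)\wedge z).$$

Let the worlds of $M$ be the branches. The language at each world is $\Phi$, and $p_k$ is true at $Q$ iff $k\in Q$. Every agent considers all worlds possible. At every world, every agent has the awareness set
$$\mathcal A=\mathit{Bool}\cup\{A_1\theta:\theta\in\mathit{Facts}\},$$
where $\mathit{Bool}$ is the set of Boolean combinations of primitive propositions. Thus $M\in\mathcal G_n^{r,t,e}\subseteq\mathcal G_n^C$.

Since $\mathit{Facts}\subseteq\mathit{Bool}$, the sentence $A_1\theta$ is true everywhere for $\theta\in\mathit{Facts}$. So, for arbitrary $\bar\psi$ in $\mathrm{QF}$, $\mathrm{Rel}_j(\bar\psi)$ is true iff $\bar\psi\in R_j$. Hence the numbers are the sentences $\nu_k$, arithmetic on them is correct, and $\mathrm{In}(\nu_k)$ is true at $Q$ iff $k\in Q$. A finite set $Z$ is picked out by $c=\nu_l$, where $l=\sum_{k\in Z}2^k$. Therefore $(M,Q)$ realizes $(\mathbb N,Q)$.

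It remains to show that $M$ is P-bounded. The set $\mathcal A$ is in P, and its members outside $\mathit{Bool}$ are all known. So it suffices to decide in polynomial time whether $\theta\in\mathit{Bool}$ is true at every branch. Let $W$ be the set of prefixes of the strings $k$ such that $p_k$ occurs in $\theta$. Every branch has a first string outside $W$, and this string determines the truth values of all primitive propositions in $\theta$. There are at most $2|W|$ such strings, each lies on some branch, and we can check them all.

Lemmas A.6(a) and A.3 now give the result. ∎

**Remark A.7:** The lower bound survives several changes in the model. The set $\mathcal A$ is closed under subformulas, so that condition can be imposed. If only the awareness sets are required to be in $\mathsf F$, replace $X_1$ by $A_1$ in $\mathrm{Rel}_j$ and $\mathrm{Mem}$; Lemma A.5 then gives a reduction to $\mathcal A_1(s)$. If awareness of a sentence is to imply knowledge of its truth value, use $\theta\vee\neg\theta$ in place of $A_1\theta$ throughout, and omit $\mathit{Bool}$ from $\mathcal A$. ∎

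**Proof of Theorem 4.3:** We use the same scheme. Given $m$, restrict $R_1,\dots,R_4$ to $\{\nu_0,\dots,\nu_m\}$, restrict $R_5$ to $k\le m$ and $l<2^{m+1}$, and let $R_6$ be empty. Then $\mathit{Facts}$ is finite. Take one reflexive world with language $\Phi$, at which every agent is aware of exactly the subformulas of the sentences $A_1\theta$ with $\theta\in\mathit{Facts}$.

As before, $\mathrm{Rel}_j$ defines $R_j$, so this world realizes $(\mathbb N_m,\emptyset)$. All the sets in Definition 3.1 are finite. By Proposition 3.2(b), no completion is reducible to an r.e. set. So Lemma A.6(b) applies. ∎

**Proof of Proposition 5.1:** The "if" direction is immediate. For the converse, let $B\in\mathsf F'-\mathsf F$, and let the arithmetic formula $\alpha_B(x)$ define $B$. Add the relation $R_7=\{\nu_k:k\in B\}$ to the construction for Theorem 4.1(b), and let $\gamma_B$ be
$$\mathrm{Base}\wedge\mathit{Inf}^\circ\wedge\forall x\,\bigl(\mathrm{Num}(x)\Rightarrow(\mathrm{Rel}_7(x)\Leftrightarrow\alpha_B^\circ(x))\bigr).$$
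This sentence is true in the new structure. There $\mathcal A-E_i(s)$ is in P. Membership in $\mathcal A$ and $E_i(s)$ can be decided in polynomial time except on the sentences $A_1\langle7;\nu_k\rangle$, where it is equivalent to $k\in B$. Since $B$ is neither $\emptyset$ nor $\mathbb N$, both sets are reducible to $B$. So the structure is $\mathsf F'$-bounded.

Suppose that $\gamma_B$ were true at a world $s$ of an $\mathsf F$-bounded structure. By Lemma A.5 the numbers would form $\mathbb N$. Since $\sigma_1$ and $\sigma_2$ have no parameters, $\nu_k$ would represent $k$ for every $k$. Then $k\in B$ iff $A_1\langle7;\nu_k\rangle\in E_1(s)$, so $B\in\mathsf F$, a contradiction. Thus $\neg\gamma_B$ is valid in $\mathcal G_n^C[\mathsf F]$ but not in $\mathcal G_n^C[\mathsf F']$. ∎

### A.5 TWO FULLY AWARE AGENTS

We can no longer store information in awareness sets. We must also keep the arbitrary set $Q$ out of the quantifier-free knowledge of every agent at every world. We do this by recording $Q$ in the presence or absence of worlds that no quantifier-free sentence can isolate.

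**Proof of Theorem 4.2(b):** Given $Q\subseteq\mathbb N$, let $M_Q$ have the worlds
$$
\begin{aligned}
S={}&\{(a,b,j):a,b\in\mathbb N,\ j\in\mathbb Z\}\\
&\cup\{(a,b,+\infty):a,b\in\mathbb N,\ a\le b\}\\
&\cup\{(a,b,-\infty):a\in Q,\ b\in\mathbb N\}.
\end{aligned}
$$
*Row* $a$ is the set of worlds with first coordinate $a$, and *column* $b$ is the set with second coordinate $b$. Agent 2 considers possible the worlds in the current column, and every other agent those in the current row. The language is $\Phi$ everywhere, and all agents are aware of all sentences. So $M_Q\in\mathcal N$.

Rename the primitive propositions, by a bijection computable in polynomial time, as $u_k,v_k$ for $k\in\mathbb N$ and $w_k$ for $k\in\mathbb Z$. At $(a,b,j)$, let $u_k$ be true iff $a=k$, let $v_k$ be true iff $b=k$, and let $w_k$ be true iff $j\ge k$.

*Complexity.* Fix $\psi\in\mathrm{QF}$. In each coordinate, identify the values that no primitive proposition in $\psi$ distinguishes. There are $O(|\psi|)$ classes in each coordinate, and each class contains an integer. Consider the finite structure on all triples of classes, in which agent 2 observes the second class and the others observe the first.

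The natural map from $M_Q$ to this structure preserves the primitive propositions of $\psi$. It sends each row onto a row and each column onto a column, since all triples with an integer third coordinate are in $S$. As awareness is full, induction shows that it preserves every subformula of $\psi$. For fixed $s$, we can therefore decide whether $\psi\in E_i(s)$ by evaluating $\psi$ in a structure of size $O(|\psi|^3)$. So $M_Q$ is weakly P-bounded. The argument also shows:

(∗) If $\psi\in\mathrm{QF}$ is true at $(a,b,+\infty)$ (respectively, $(a,b,-\infty)$), then it is true at $(a,b,j)$ for all sufficiently large (respectively, small) integers $j$.

*The numbers.* Let $\Box\varphi=X_1X_2\varphi$ and $\Diamond\varphi=\neg\Box\neg\varphi$. Every row meets every column, so $\Box\varphi$ says that $\varphi$ is true at all worlds. Define
$$\mathrm{Lim}=\neg\exists z\,\bigl(z\wedge\forall z'\,(\Box(z\Rightarrow z')\vee\Box(z\Rightarrow\neg z'))\bigr).$$
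If $j$ is an integer, then $u_a\wedge v_b\wedge w_j\wedge\neg w_{j+1}$ is true only at $(a,b,j)$, so $\mathrm{Lim}$ is false there. If $j=\pm\infty$, then by (∗) any $z$ true at $(a,b,j)$ is true at two worlds that disagree on some $w_k$, so $\mathrm{Lim}$ is true there.

For $i=1,2$, let
$$\mathrm{Line}_i(x)=\Diamond x\wedge\Box(x\Rightarrow X_ix)\wedge\forall z\,(\Box(x\Rightarrow X_iz)\vee\Box(x\Rightarrow\neg X_iz)).$$
For $i=1$, the first two conjuncts say that the truth set of $x$ is a nonempty union of rows. The third holds iff there is only one row, since the $u_k$ separate rows. Similarly, $\mathrm{Line}_2(x)$ says that the truth set of $x$ is one column. Take $\mathrm{Num}=\mathrm{Line}_1$, with row $k$ representing $k$, and define
$$
\begin{aligned}
\mathrm{In}(x)&=\Diamond(\mathrm{Lim}\wedge\neg w_0\wedge x),\\
\mathrm{Below}(x,x')&=\Diamond(\mathrm{Lim}\wedge w_0\wedge x\wedge x'),\\
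\mathrm{Le}(x,y)&=\forall x'\,(\mathrm{Line}_2(x')\wedge\mathrm{Below}(y,x')\Rightarrow\mathrm{Below}(x,x')).
\end{aligned}
$$
By the definition of $S$, $\mathrm{In}$ holds of row $a$ iff $a\in Q$, and $\mathrm{Below}$ holds of row $a$ and column $b$ iff $a\le b$. Hence $\mathrm{Le}$ is the usual order on rows.

*Addition and multiplication.* Let $\mathrm R(z,x,y)$ be
$$\exists x'\,\Bigl(\mathrm{Line}_2(x')\wedge\forall y'\,\bigl(\mathrm{Num}(y')\Rightarrow(\mathrm{Below}(y',x')\Leftrightarrow\mathrm{Le}(y',y))\bigr)\wedge\Diamond(z\wedge x\wedge x')\Bigr).$$
If $y$ is row $b$, the first two conjuncts say that $x'$ is column $b$. So each $z\in\mathrm{QF}$ defines on numbers the relation
$$R_z=\{(a,b):z\text{ is true at some world }(a,b,j)\}.$$
For a finite set $D$ of pairs, let $[D]$ be the disjunction of $u_a\wedge v_b$ over $(a,b)\in D$. Here and below, an empty disjunction is a contradiction. Then $R_{[D]}=D$, so every finite relation occurs.

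Let $\mathrm{Add}(k,l,h)$ say that $k\le h$ and that some $R_z$ restricts to a bijection from $\{0,\dots,l-1\}$ onto $\{k,\dots,h-1\}$. Let $\mathrm{Mul}(k,l,h)$ say that some $R_z$, restricted to arguments $\le l$, is a function $g$ with $g(0)=0$, $g(i+1)=g(i)+k$ for $i<l$, and $g(l)=h$. These statements can be written using $\mathrm{Num}$, $\mathrm{Le}$, $\mathrm R$, and, in the second case, $\mathrm{Add}$. Any witness implies the intended equation, and a true equation has a finite witness. So they define addition and multiplication.

*Numerals and sets.* Take $\nu=u_0$ and
$$\sigma_d(x,\bar c)=\neg X_1\neg\bigl(c_d\wedge\neg X_2\neg(c_3\wedge x)\bigr),\qquad\mu(x,\bar c)=X_2(x\Rightarrow c_0).$$
Given $y$ and $Z\subseteq\{0,\dots,y\}$, let
$$c_0=\bigvee_{k\in Z}u_k,\qquad c_d=[\{(2k+d,k):2k+d\le y\}]\ \ (d=1,2),\qquad c_3=[\{(k,k):k\le y\}].$$
Suppose that $x$ is true exactly on row $k$. Then $\mathrm{Mem}(x,\bar c)$, which is $\Box(x\Rightarrow c_0)$, holds iff $k\in Z$. If also $2k+d\le y$, then $\neg X_2\neg(c_3\wedge x)$ is true exactly on column $k$, so $\sigma_d(x,\bar c)$ is true exactly on row $2k+d$.

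Thus every world of $M_Q$ realizes $(\mathbb N,Q)$, using a scheme that does not depend on $Q$. Lemmas A.6(a) and A.3 give the result. ∎

**Proof of Theorem 4.2(c):** We use a finite version of the same structure. The worlds are the pairs $(a,b)\in\{0,\dots,m\}^2$, with rows, columns, awareness, $u_k$, and $v_k$ as before. Let $w_0$ be true iff $a\le b$, and let the other $w_k$ be false. Delete $\mathrm{Lim}$ from the definition of $\mathrm{Below}$, and take $\mathrm{In}(x)=x\wedge\neg x$. The verification above now shows that each world realizes $(\mathbb N_m,\emptyset)$.

Every set of worlds is the truth set of a sentence in $\mathrm{QF}$. Since awareness is full, the truth of $\varphi[x/\psi]$ depends on $\psi$ only through its truth set. So the quantifiers in effect range over a fixed finite set, and arbitrary sentences can be evaluated in polynomial space. The structure is therefore PSPACE-bounded, and Lemma A.6(b) applies. ∎

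### A.6 ONE QUANTIFIER

Given a Turing machine $\kappa$, consider a second machine with a one-way infinite tape. Cells $1,2,\dots$ initially hold the characteristic sequence of an arbitrary set $Z$ on a read-only track. The machine alternates between simulating $\kappa$ and searching for an $m$ with $(\mathbb N_m,Z)\models\beta$. If the search succeeds first, it has no next move. If $\kappa$ halts first, it stays in the same configuration forever.

The standard encoding of computations by tiles (Wang 1963; Hanf 1974) effectively gives a finite set of tiles with horizontal and vertical compatibility relations, a corner tile $t_0$, and a set $B$ of tiles that carry the input symbol for "in $Z$". The compatible maps $f$ from $\mathbb N^2$ to tiles with $f(0,0)=t_0$, which we call *tilings*, describe the infinite runs of this machine, one step per row. They have the following properties.

**T1.** A tiling exists. (Let $Z$ be a completion.)

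**T2.** If $\kappa$ halts, then for some $m$ there is a tiling with $f(a,b)=f(\min(a,m),\min(b,m))$ for all $a,b$. (Start with a completion, and remove its members beyond the finitely many cells that are read.)

**T3.** If $\kappa$ does not halt, then $\{k:f(k+1,0)\in B\}$ is a completion for every tiling $f$. (This follows from (2).)

**Proof of Theorem 4.4:** Treat the tiles as primitive propositions, and take four more, $r_H$, $r_V$, $r_=$, and $o$. Define
$$Hx=K_1(r_H\Rightarrow K_2(r_=\Rightarrow x)),\qquad Vx=K_1(r_V\Rightarrow K_2(r_=\Rightarrow x)),\qquad Ux=K_1K_2x.$$
Let $\mathit{Tile}$ say that exactly one tile is true and that each tile $t$ implies $H\rho_t\wedge V\rho'_t$. Here $\rho_t$ and $\rho'_t$ are the disjunctions of the tiles allowed to the right of $t$ and above $t$, with $t\wedge\neg t$ used if there are none. Let
$$
\begin{aligned}
\delta(x)&=\mathit{Tile}\wedge(H\neg x\Leftrightarrow\neg Hx)\wedge(V\neg x\Leftrightarrow\neg Vx)\wedge(HVx\Leftrightarrow VHx),\\
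\xi_\kappa(x)&=t_0\wedge U\delta(x)\wedge\bigl(Ux\Rightarrow(x\wedge UHx\wedge UVx)\bigr)\wedge\bigl(x\Leftrightarrow X_1K_2(o\Rightarrow x)\bigr).
\end{aligned}
$$
We show that $\forall x\,\xi_\kappa$ is satisfiable in each of the classes in the theorem iff $\kappa$ halts. Then $\exists x\,\neg\xi_\kappa$ is valid iff $\kappa$ does not halt, which suffices.

Suppose that $\kappa$ halts, and take $f$ and $m$ as in T2. Let $Y=\{0,\dots,m\}^2$. Let $g_H$ and $g_V$ be the maps on $Y$ that increase the first and second coordinate by one, respectively, unless that coordinate is already $m$. The worlds are the pairs $(y,y')\in Y\times Y$. Agent 2 observes $y'$, the other agents observe $y$, and the language is $\Phi$. The true primitive propositions at $(y,y')$ are

- the tile $f(y)$;
- $r_H$ if $y'=g_H(y)$, $r_V$ if $y'=g_V(y)$, and $r_=$ if $y'=y$;
- $o$ if $y=y'=(0,0)$.

Let all awareness sets be $\mathrm{QF}$ in the case of $\mathcal G_n^C[\mathsf F]$, and the set of all sentences in the case of $\mathcal N^w[\mathsf F]$. Since the structure is finite and only finitely many primitive propositions are ever true, it is P-bounded in the first case and weakly P-bounded in the second.

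In this structure $U\psi$ says that $\psi$ is true everywhere. The sentence $H\psi$ is true at $(y,y')$ iff $\psi$ is true at $(g_H(y),g_H(y))$, and similarly for $V$. Since $g_H$ and $g_V$ commute, T2 implies that every $\delta(\psi)$ is true everywhere. So $\forall x\,\xi_\kappa$ is true at the world where $o$ is true.

For the converse, suppose that $\kappa$ does not halt and that $(M,s)\models\forall x\,\xi_\kappa$, where $M$ is any structure. Let $\Psi$ be the set of sentences in $\mathrm{QF}$ whose primitive propositions all occur in $\delta$. For a word $\mathbf w$ over $\{H,V\}$, let
$$\Gamma_{\mathbf w}=\{\psi\in\Psi:(M,s)\models\mathbf w\psi\}.$$
By the second and third conjuncts of $\xi_\kappa$ and induction on $\mathbf w$, $U\mathbf w\delta(\psi)$ is true at $s$ for all $\psi\in\Psi$. By the third conjunct again, $\delta(\psi)\in\Gamma_{\mathbf w}$.

We next show that $\Gamma_{\mathbf w}$ is closed under propositional consequence within $\Psi$. This needs an argument because the language may vary between worlds. Say that $\alpha_1,\dots,\alpha_k$ (with $k\ge1$) *yield* $\alpha$ if each primitive proposition of $\alpha$ occurs in some $\alpha_j$, and $\alpha$ is true at every world of $M$ where all the $\alpha_j$ are true. By the truth clauses, this relation is preserved if all $k+1$ sentences are prefixed by $K_i$, or by "$p\Rightarrow$" for a primitive proposition $p$. It is therefore preserved by prefixing $\mathbf w$.

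Now suppose that some members of $\Gamma_{\mathbf w}$ propositionally imply $\psi\in\Psi$. Together with $\delta(t_0)\in\Gamma_{\mathbf w}$, which mentions all the primitive propositions in question, they yield $\psi$. So $\psi\in\Gamma_{\mathbf w}$.

Observe that $\Gamma_{\mathbf wH}=\{\psi\in\Psi:H\psi\in\Gamma_{\mathbf w}\}$, and similarly for $V$. Using the second and third conjuncts of $\delta$, induction on $\mathbf w$ shows that $\Gamma_{\mathbf w}$ contains exactly one of $\psi$ and $\neg\psi$ for each $\psi\in\Psi$. The last conjunct of $\delta$ gives $\Gamma_{\mathbf wHV}=\Gamma_{\mathbf wVH}$. Since equal sets remain equal when the same letter is appended, $\Gamma_{\mathbf w}$ depends only on the numbers $a$ and $b$ of occurrences of $H$ and $V$ in $\mathbf w$.

Let $f(a,b)$ be the unique tile in this set. By $\mathit{Tile}$ and the first conjunct of $\xi_\kappa$, $f$ is a tiling. By T3, $T=\{k:f(k+1,0)\in B\}$ is a completion. The last conjunct of $\xi_\kappa$ gives
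$$k\in T\quad\text{iff}\quad K_2\Bigl(o\Rightarrow H^{k+1}\bigvee B\Bigr)\in E_1(s).$$
Since $T$ is not r.e., neither $E_1(s)$ nor $E_1(s)\cap\mathrm{QF}$ is r.e. So $M$ is neither $\mathsf F$-bounded nor weakly $\mathsf F$-bounded. ∎

**Proof of Proposition 5.2:** Fix a machine $\kappa$ that does not halt, and let $\gamma$ be $\forall x\,\xi_\kappa$ with $X_1$ replaced by $K_1$. Take a tiling given by T1, and repeat the construction above with $Y=\mathbb N^2$, the two unrestricted successor maps, and full awareness. This gives a structure in $\mathcal N_n^{r,t,e}$ in which $\gamma\wedge\forall xA_1x$ is true at some world.

Now suppose that $\gamma\wedge\forall xA_1x$ is true at a world $s$ of any structure. Then $X_1\psi$ and $K_1\psi$ agree at $s$ for all $\psi\in\mathrm{QF}$ defined at $s$, so $\forall x\,\xi_\kappa$ is true at $s$. By the preceding proof, $E_1(s)\cap\mathrm{QF}$ is not r.e. ∎
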